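\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Sparse aliasing and FFT on polytopes in lattices\\[1ex]
\large An obstruction from Hilbert's third problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
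\maketitle

\begin{abstract}
Cooley--Tukey type algorithms for signal models on lattices use sparse
aliasing: every basis function with index near the index set reduces to
a bounded number of basis functions of the model. We study which shapes
allow this. Let the filters be the invariants of a finite orthogonal
group $G$ of lattice symmetries, and let the index sets approximate the
dilates of a convex body or polytope $\Omega$. We show that sparse
aliasing forces $\Omega$ to be a polytope whose images under $G$ can
together be dissected and reassembled by translations into a cube.
Nothing is assumed about the nodes or the conditioning of the transform.
This excludes the regular tetrahedron, and total degree in three or more
variables. Conversely, every rational polytope with this dissection
property carries models with sparse aliasing and a uniformly well
conditioned $O(N\log N)$ Fourier transform. If $\Omega$ is convex and the
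index sets follow its dilates up to a bounded distance, then sparse shift
matrices already force $\Omega$ to be a polytope, and in the plane they
force the dissection property.
\end{abstract}

\section{Introduction}

The algorithm of Cooley and Tukey~\cite{CT} rests on aliasing. On a coset
of a subgrid each exponential of high frequency is a multiple of a single
exponential of low frequency, so a transform splits into smaller ones at
linear cost. Algebraic signal processing theory~\cite{PM06,PM08} expresses
this by modules. A large signal module is decomposed into smaller ones,
and the resulting algorithm is fast if the basis of the large module has
short expansions in the bases of the small ones.

In several variables such algorithms were found for directed lattices by
Mersereau and Speake~\cite{MS}, and for the undirected hexagonal and FCC
lattices in~\cite{PR} and~\cite{SHU}. Seifert~\cite{Se} placed them in a
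general scheme for polynomial algebras and applied it to the Chebyshev
polynomials of root systems. His decomposition theorems are very general,
but they give fast algorithms only under a sparsity hypothesis on the
basis change, and he identifies the supply of examples as the main
difficulty. He verifies sparsity for a rhombus in the weight lattice of
$A_2$ and for a triangle in that of $C_2$.

Both shapes are tiles of a crystallographic group. Other shapes are of
interest too, above all the simplex of total degree and the ball of
Euclidean degree~\cite{Gr}. For total degree in two variables the Padua
points~\cite{BDVX} have the simplest possible aliasing. Their
generalization to more variables~\cite{DE} interpolates on other index
sets. One may ask whether better nodes, other boundary conditions or
non-regular modules would make the scheme work on an arbitrary shape.

The first part of this article shows that they do not. We consider any
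lattice of dimension at least two and any finite orthogonal group $G$ of
its symmetries. Suppose that the index sets approximate $n\Omega$, where
$\Omega$ is a convex body or a polytope, and that all basis functions with
index within distance $\varepsilon n$ of $n\Omega$ have expansions of
bounded length. Then $\Omega$ is a polytope, and the copies $g\Omega$,
$g\in G$, can together be dissected and reassembled by translations into
a cube. In dimension three the Dehn invariant of $\Omega$ must therefore
vanish. The main step is to prove that sparse relations, whose terms and
coefficients are a priori arbitrary, can be replaced by translates of
finitely many fixed ones.

The closest results we know concern bases of exponentials. Kolountzakis
and Papadimitrakis~\cite{KP} showed that a polytope with an orthogonal
basis of exponentials has equal facet areas in opposite directions, and
Lev and Liu~\cite{LLa} showed that it is equidecomposable with a cube by
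translations. Ortega-Cerd\`a~\cite{OC} and Wan~\cite{Wan} recently
excluded Riesz bases of exponentials on balls and triangles. These
theorems need orthogonality or a bound on the condition number. The
models of~\cite{Se} come with no such requirement, and our theorems use
no norm: the nodes may be complex or multiple, and the coefficients may
have any size.

The second part shows that the condition is also sufficient if the
polytope has rational vertices. The models we construct have a Fourier
transform which reduces to a fixed number of ordinary DFTs and has
bounded condition number. For trivial $G$ this is a discrete form of the
construction of Riesz bases on multiple tiles by Grepstad and
Lev~\cite{GL14} and Kolountzakis~\cite{Ko}. For general $G$ their
Vandermonde argument has to be replaced. For the groups of type $C_2$ and
$G_2$ we obtain a fast transform on every rational polygon.

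The article is organized as follows. Sect.~\ref{sec:models} fixes the
class of models and recalls the invariants of translational dissection.
Sect.~\ref{sec:rules} derives the translation invariance of sparse
relations. Sect.~\ref{sec:lower} proves the necessary condition for
sparse aliasing (Theorem~\ref{thm:alias}) and a necessary condition for
sparse shift matrices on convex bodies (Theorem~\ref{thm:shift}).
Sect.~\ref{sec:fft} contains the construction (Theorem~\ref{thm:fft}),
the resulting classification of rational polytopes, and examples.

\section{Signal models on lattices and their aliasing}\label{sec:models}

Let $L$ be a lattice in $V=\mathbb{R}^d$, $d\ge2$, and let $G$ be a group
of $q$ orthogonal maps which preserve $L$. The signals on the infinite
lattice form the algebra $R=\C[L]$ of Laurent polynomials, with basis
$z^\lambda$, $\lambda\in L$. The filters form the algebra $\A=R^G$ of
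invariants. Trivial $G$ gives the directed models, and Weyl groups give
the undirected models of~\cite{Se}. By Noether's theorem $R$ is a finitely
generated $\A$-module and $\A$ is a finitely generated algebra. We fix
finitely many generators of $\A$ and call them the \emph{shifts}. We
write $\C[S]$ for the span of the $z^\lambda$ with $\lambda\in S$, and
$B_r$ for the open ball of radius $r$ about $0$.

\begin{definition}
A \emph{signal model} on a finite set $S\subset L$ is an $\A$-submodule
$\mathsf N\subset R$ with $R=\mathsf N\oplus\C[S]$. Its signal module is
$R/\mathsf N$, with basis $z^\mu$, $\mu\in S$. The \emph{alias} of
$\lambda\in L$ is the unique element of $\C[S]$ congruent to $z^\lambda$
modulo $\mathsf N$. Its \emph{length} is its number of non-zero terms.
\end{definition}

The aliases are the signal extension of~\cite{PM06}. Every finite set
carries a model, for instance the ideal of $|S|$ generic points. So the
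question is only how long the aliases have to be.

\begin{example}\label{ex:cheb}
Let $G$ be a Weyl group and $L$ its weight lattice. The Chebyshev
polynomials are the averages $T_\lambda=q^{-1}\sum_g z^{g\lambda}$, and the
map $z^\lambda\mapsto T_\lambda$ is $\A$-linear. If $I\subset\A$ is an ideal
such that the $T_\mu$, $\mu\in S$, form a basis of $\A/I$, then the
preimage of $I$ is a model on $S$. The alias of $\lambda$ records the
remainder of $T_\lambda$ modulo $I$.

The first stage of the top-down algorithm~\cite[Thm.~2]{Se} maps the basis
of a model of size $2n$ to its remainders in several models of size $n$.
The columns of this matrix thus consist of aliases. The formulas in the
appendix of~\cite{Se} show that their lengths are bounded for the rhombus
of type $A_2$ and the triangle of type $C_2$.
\end{example}

By a \emph{polytope} we mean the interior of a finite union of closed
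$d$-simplices. It need not be convex or connected. It is \emph{rational}
if the vertices can be chosen in $\mathbb{Q}L$. From now on $\Omega$ is a
polytope or a non-empty bounded open convex set.

\begin{definition}
A \emph{family of shape $\Omega$} consists of models $\mathsf N_n$ on sets
$S_n$, for infinitely many positive integers $n$, such that $S_n$ agrees
with $L\cap n\Omega$ at all points of distance more than $w_n=o(n)$ from
$n\partial\Omega$. The family
\begin{enumerate}
\item[i.)] is \emph{sharp} if $w_n$ is bounded,
\item[ii.)] has \emph{sparse aliasing} if, for some $\varepsilon>0$ and $k$
independent of $n$, the alias of every
$\lambda\in L\cap n(\Omega+B_\varepsilon)$ has length at most $k$,
\item[iii.)] has \emph{sparse shifts} if the matrices of the shifts have a
bounded number of non-zero entries in each column.
\end{enumerate}
\end{definition}

Sparse shifts mean that the visualization graph of the model has bounded
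out-degree. Its edges may be arbitrarily long. Sparse aliasing implies
sparse shifts.

We next recall Hadwiger's functionals. A \emph{step function} is a
function with bounded support which is constant on the open cells of a
finite hyperplane arrangement. Step functions which agree almost
everywhere are identified. The jump of a step function across an oriented
hyperplane is a step function on that hyperplane.

A \emph{flag} $U$ is a chain of linear subspaces
$U_r\subset\dots\subset U_d=V$ with $\dim U_j=j$ and $0\le r<d$, together
with a choice of a side of each $U_j$ in $U_{j+1}$. Given $a\in V$ and a
real step function $\phi$, take the jump of $\phi$ across $a+U_{d-1}$, then
the jump of the result across $a+U_{d-2}$, and so on. Let $H_{U,a}(\phi)$
be the integral of the last function over $a+U_r$. This number is linear
in $\phi$, depends only on the class of $a$ in $V/U_r$, and vanishes for
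all but finitely many classes. Moreover
\begin{equation}\label{eq:cov}
H_{U,a}\big(\phi(\,\cdot+y)\big)=H_{U,a+y}(\phi).
\end{equation}
The \emph{Hadwiger functional} of the flag is
$H_U=\sum_{a\in V/U_r}H_{U,a}$. On the indicator function of a convex
polytope it is a signed sum of volumes of $r$-faces, taken over the chains
of faces parallel to $U$. For $r=0$ it vanishes identically.

\begin{definition}
Put $\chi=\sum_{g\in G}\one_{g\Omega}$. A polytope $\Omega$ is
\emph{balanced} if $H_U(\chi)=0$ for every flag $U$.
\end{definition}

By the theorem of Jessen and Thorup~\cite{JT} and Sah~\cite{Sah}, two
polytopes are equidecomposable by translations if and only if they have
the same volume and the same Hadwiger functionals. All Hadwiger
functionals vanish on a parallelepiped. Hence $\Omega$ is balanced if and
only if the $q$ copies $g\Omega$ can be cut into finitely many polytopes
which reassemble by translations into one cube. We use this theorem only
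to interpret the results.

\section{Translation invariance of sparse relations}\label{sec:rules}

In this section we fix a family of shape $\Omega$. To study all relations
of bounded length at once we pass to a limit. Choose a free ultrafilter
on the set of sizes $n$. The phrase \emph{almost all $n$} refers to it,
and sequences which agree for almost all $n$ are identified.

The complex sequences form a field $\K\supset\C$. The sequences
$\lambda=(\lambda_n)$ in $L$ with $|\lambda_n|=O(n)$ form a torsion-free
abelian group $\Lambda\supset L$, on which $G$ acts. The \emph{position}
\[
\pi\colon\Lambda\longrightarrow V,\qquad \pi\lambda=\lim\lambda_n/n,
\]
with the limit taken along the ultrafilter, is a surjective equivariant
homomorphism. It vanishes on $L$.

The group algebra $\cR=\K[\Lambda]$ is an integral domain. Its elements
$f$ are represented by sequences $f_n\in R$ with boundedly many terms. The
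\emph{positions} of $f$ are those of its exponents. Put
\[
\cN=\{f\in\cR \mid f_n\in\mathsf N_n\text{ for almost all }n\}.
\]
This is a module over the invariants $\cR^G$. If all positions of
$f\in\cN$ lie in $\Omega$, then $f_n\in\mathsf N_n\cap\C[S_n]$ for almost
all $n$, and hence $f=0$.

Relations can be multiplied by invariants only, so they cannot be
translated. We remedy this by unfolding the model to $q$ sheets. Let
$\cE$ be the free $\cR$-module with basis $e_g$, $g\in G$, and let
$\cN'\subset\cE$ be the $\cR$-submodule generated by the vectors
\[
\iota(f)=\sum_{g\in G}g(f)\,e_g,\qquad f\in\cN .
\]
We call $v=\sum v_ge_g$ \emph{interior} if, for every $g$, all positions of
$v_g$ lie in $g\Omega$.

\begin{lemma}\label{lem:unfold}
The module $\cN'$ contains no non-zero interior vector.
\end{lemma}

\begin{proof}
Put $\Tr v=\sum_g g^{-1}(v_g)$. For $c\in\cR$ and $f\in\cN$ one has
$\Tr(c\,\iota(f))=\big(\sum_g g^{-1}(c)\big)f\in\cN$. Thus $\Tr$ maps $\cN'$
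into $\cN$.

Let $v\in\cN'$ be interior, and choose $\mu\in L$ with trivial stabilizer
in $G$. For $0\le i<q$ the vector $z^{i\mu}v$ is interior as well. Its
trace lies in $\cN$ and has all positions in $\Omega$, so
\[
\sum_g \big(z^{g^{-1}\mu}\big)^i\,g^{-1}(v_g)=0,\qquad 0\le i<q .
\]
This is a Vandermonde system with distinct nodes over an integral domain.
Hence $v=0$.
\end{proof}

The next lemma says that sufficiently many vectors always have a syzygy
whose coefficients are concentrated near the origin. The counting goes
back to Tamari's proof of the Ore condition~\cite{Ta}. We use that, for a
finite subset $E$ of an abelian group and $\delta>0$, there is a finite
non-empty set $K$ with $|K+E|\le(1+\delta)|K|$. A large box in the subgroup
generated by $E$ will do.

\begin{lemma}\label{lem:syz}
Let $v_1,\dots,v_j\in\cE$ have all positions in $B_T$, and let $\eta>0$
satisfy $j\eta^d>2q(T+\eta)^d$. Then $\sum_i\Delta_iv_i=0$ for some
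$\Delta_i\in\cR$, not all zero, with all positions in $B_\eta$.
\end{lemma}

\begin{proof}
Let $E$ be the set of exponents of the $v_i$, and choose $K$ with
$|K+E|\le2|K|$. For $x\in V$ put
\[
K_x=K\cap\pi^{-1}(x+B_\eta),\qquad K'_x=(K+E)\cap\pi^{-1}(x+B_{T+\eta}).
\]
Then $\int|K_x|\,dx=|K|\vol B_\eta$ and
$\int|K'_x|\,dx\le2|K|\vol B_{T+\eta}$. So there is an $x$ with
$j|K_x|>q|K'_x|$. The $j|K_x|$ vectors $z^\lambda v_i$ with $\lambda\in K_x$
have all exponents in $K'_x$, and are therefore linearly dependent over
$\K$. Multiply a dependence by a monomial of position $-x$.
\end{proof}

The group $\Lambda$ is uncountable. We now show that a countable subgroup
is enough to describe all relations. The statement is in the spirit of
the control theorems for ideals in group rings~\cite{Be,Ro}, but its proof
is elementary.

\begin{proposition}\label{prop:control}
There are an $\cR$-submodule $\cQ$ with $\cN'\subset\cQ\subset\cE$ and a
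countable subgroup $\Gamma\subset\Lambda$ such that
\begin{enumerate}
\item[i.)] $\cQ$ contains no non-zero interior vector,
\item[ii.)] for $v\in\cQ$ and any coset of $\Gamma$, the sum of the terms
of $v$ with exponent in this coset belongs to $\cQ$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each positive integer $T$ consider the finite families in $\cN'$ which
have all positions in $B_T$ and admit no non-trivial syzygy with
coefficients having all positions in $B_{1/T}$. By Lemma~\ref{lem:syz}
their sizes are bounded. Choose one of maximal size. Let $\cN''$ be the
submodule generated by the chosen families for all $T$, and let $\Gamma$
be generated by all their exponents. Define $\cQ$ as the set of $v\in\cE$
such that, for every $\eta>0$, one has $\Delta v\in\cN''$ for some non-zero
$\Delta\in\cR$ with all positions in $B_\eta$. Since $\cR$ is a domain, $\cQ$
is a submodule.

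Let $v\in\cN'$, and let $T$ be large. Adding $v$ to the $T$-th family
creates a syzygy, in which the coefficient of $v$ cannot vanish. Hence
$v\in\cQ$.

If $v\in\cQ$ is non-zero and interior, then so is $\Delta v$ for small
$\eta$, because $\Omega$ is open. Since $\cN''\subset\cN'$, this contradicts
Lemma~\ref{lem:unfold} and proves i.).

A character $\psi\colon\Lambda/\Gamma\to\C^\times$ acts on $\cR$, and
coordinatewise on $\cE$, by $z^\lambda\mapsto\psi(\lambda)z^\lambda$. This
automorphism fixes the generators of $\cN''$ and preserves positions, so
it preserves $\cQ$. The characters separate the points of
$\Lambda/\Gamma$. Hence each coset part of $v$ is a linear combination of
images of $v$ under characters, and ii.) follows.
\end{proof}

\begin{definition}
A \emph{rule} with \emph{head} $g\in G$ is a vector in $\cQ$ of the form
\[
v=e_g-\sum_{(h,\tau)\in\Sigma}c_{h,\tau}\,z^\tau e_h ,
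\]
where $\Sigma\subset G\times\Gamma$ is finite and $(g,0)\notin\Sigma$. Its
open and closed \emph{domains} are
\[
D(v)=\bigcap_{(h,\tau)\in\Sigma}(h\Omega-\pi\tau),\qquad
D'(v)=\bigcap_{(h,\tau)\in\Sigma}(h\overline\Omega-\pi\tau).
\]
The rule \emph{fits} at $\lambda\in\Lambda$ if $\lambda_n+\tau_n\in hS_n$ for
all $(h,\tau)\in\Sigma$ and almost all $n$.
\end{definition}

If $v$ fits at $\lambda$, then $\pi\lambda\in D'(v)$. A point of
$D(v)\cap g\Omega$ would give a non-zero interior translate of $v$. Hence
\begin{equation}\label{eq:disj}
D(v)\cap g\Omega=\emptyset .
\end{equation}
A \emph{fixed space} is a set $\{x\in V\mid hx-x=b\}$ with $h\in G$,
$h\ne1$, and $b\in V$. It is contained in a hyperplane.

\begin{proposition}\label{prop:finite}
Let $g\in G$, and let $Z_n\subset L\setminus gS_n$ be sets contained in
balls of radius $O(n)$ about $0$. Assume that the aliases of the points of
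$g^{-1}Z_n$ have bounded length. Then there are finitely many rules with
head $g$ and finitely many fixed spaces with the following property. If
$\lambda_n\in Z_n$ for almost all $n$, then one of the rules fits at
$\lambda$, or $\pi\lambda$ lies in one of the fixed spaces.
\end{proposition}

\begin{proof}
Let $\lambda$ be such a sequence. Subtracting from $z^{g^{-1}\lambda_n}$ its
alias gives an element $f\in\cN$. The vector $\iota(f)$ consists of the
terms $z^{hg^{-1}\lambda}e_h$ for $h\in G$, and of multiples of terms
$z^\mu e_h$ with $\mu_n\in hS_n$. Take its part in the coset
$\lambda+\Gamma$ and multiply it by $z^{-\lambda}$. By
Proposition~\ref{prop:control} the result lies in $\cQ$. It is a rule
which fits at $\lambda$, unless $hg^{-1}\lambda\in\lambda+\Gamma$ for some
$h\ne g$. So $\lambda$ satisfies a condition of one of two kinds:
\begin{enumerate}
\item[(a)] $h\lambda-\lambda=\tau$, for some $h\ne1$ and $\tau\in\Gamma$,
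\item[(b)] $\lambda_n+\tau_n\in hS_n$ for all $(h,\tau)\in\Sigma$ and almost
all $n$, for some set $\Sigma$ which belongs to a rule with head $g$.
\end{enumerate}
There are only countably many such conditions. Fix a representing
sequence for each element of $\Gamma$. The $j$-th condition then says that
$\lambda_n\in C_{j,n}$ for almost all $n$, for certain sets
$C_{j,n}\subset L$.

Suppose that for every $J$ one has
$Z_n\not\subset C_{1,n}\cup\dots\cup C_{J,n}$ for almost all $n$. For each
$n$ take the largest $J\le n$ for which this holds, if there is one, and
choose $\lambda_n\in Z_n$ outside the union. The resulting $\lambda$
satisfies none of the conditions, a contradiction. Hence finitely many
conditions suffice. Those of kind (a) give the fixed spaces, and for each
one of kind (b) we choose a rule.
\end{proof}

\section{Lower bounds for aliases and shifts}\label{sec:lower}

We first show that finitely many rules cannot follow a curved boundary.

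\begin{lemma}\label{lem:poly}
Let $\Omega$ be convex. If $\partial\Omega$ is covered by finitely many
fixed spaces and closed domains of rules with head $1$, then $\Omega$ is a
polytope.
\end{lemma}

\begin{proof}
By~\eqref{eq:disj} the convex set $D'(v)\cap\overline\Omega$ has empty
interior, so it lies in a hyperplane. Thus finitely many hyperplanes cover
$\partial\Omega$. A hyperplane which meets $\Omega$ intersects
$\partial\Omega$ in a relatively nowhere dense set. So the hyperplanes
which do not meet $\Omega$ already cover $\partial\Omega$. The cell of their
arrangement which contains $\Omega$ is connected and misses
$\partial\Omega$. It therefore equals $\Omega$.
\end{proof}

With sparse aliasing the rules describe the basis change between the model
and a slightly translated copy. We compute the trace of this basis change
times its inverse in both orders, as for the Hattori--Stallings
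rank~\cite{St}. The result is then tested with Hadwiger functionals
relative to a subgroup of translations, a device used by Grepstad and
Lev~\cite{GL15} for bounded remainder sets.

\begin{theorem}[Sparse aliasing]\label{thm:alias}
Let $\Omega$ be a polytope or a bounded open convex set. If a family of
shape $\Omega$ has sparse aliasing, then $\Omega$ is a balanced polytope.
\end{theorem}

\begin{proof}
For each $g$ apply Proposition~\ref{prop:finite} to
$Z_n=\big(L\cap n(g\Omega+B_\varepsilon)\big)\setminus gS_n$. Every point of
the collar $(g\Omega+B_\varepsilon)\setminus g\overline\Omega$ is the position
of a sequence in $Z_n$. So the collar is covered by finitely many fixed
spaces and closed domains of rules with head $g$. These sets are closed
and hence cover $g\partial\Omega$ as well. By Lemma~\ref{lem:poly},
$\Omega$ is a polytope. The open domains of the rules then cover the collar
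up to finitely many hyperplanes. All identities below hold for $x$ outside
finitely many hyperplanes.

Let $u_{h,\tau}$ be the class of $z^\tau e_h$ in $\cE/\cQ$, and put
\[
Y(x)=\{(h,\tau)\in G\times\Gamma\mid x+\pi\tau\in h\Omega\}.
\]
The $u_{h,\tau}$ with $(h,\tau)\in Y(x)$ are linearly independent over $\K$.
Indeed, a dependence multiplied by a monomial of position $x$ would be an
interior vector of $\cQ$. For $x\in g\Omega+B_\varepsilon$ we have an
expansion
\begin{equation}\label{eq:expand}
u_{g,0}=\sum_{(h,\tau)\in Y(x)}c^\tau_{gh}(x)\,u_{h,\tau}.
\end{equation}
It is the trivial one if $x\in g\Omega$. Otherwise it is given by the first
of our rules whose open domain contains $x$. Thus the $c^\tau_{gh}$ can be
taken to be step functions with values in $\K$, and only finitely many of
them are non-zero.

Fix $y\in B_\varepsilon$ and define
\[
\alpha^\tau_{gh}(x)=\one_{g\Omega}(x+y)\,c^\tau_{gh}(x),\qquad
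\beta^\tau_{gh}(x)=\one_{g\Omega}(x)\,c^\tau_{gh}(x+y).
\]
Let $x+y\in g\Omega$. Then~\eqref{eq:expand} expands $u_{g,0}$ over $Y(x)$
with coefficients $\alpha^\tau_{gh}(x)$. For $(h,\tau)\in Y(x)$, apply
\eqref{eq:expand} at the point $x+\pi\tau+y$ and multiply by $z^\tau$. This
gives
\[
u_{h,\tau}=\sum_{g',\sigma}\beta^\sigma_{hg'}(x+\pi\tau)\,u_{g',\tau+\sigma},
\]
which is an expansion over $Y(x+y)$. We substitute it and compare the
coefficients of $u_{g,0}$, using independence over $Y(x+y)$. Together with
the same computation in the opposite order this yields
\begin{align*}
\one_{g\Omega}(x+y)&=\sum_{h,\tau}\alpha^\tau_{gh}(x)\,
   \beta^{-\tau}_{hg}(x+\pi\tau),\\
\one_{h\Omega}(x)&=\sum_{g,\tau}\beta^{-\tau}_{hg}(x)\,
   \alpha^\tau_{gh}(x-\pi\tau).
\end{align*}
Where a left-hand side vanishes, so does the right-hand side, by the
definition of $\alpha$ and $\beta$. Put
$\phi_\tau(x)=\sum_{g,h}\alpha^\tau_{gh}(x)\beta^{-\tau}_{hg}(x+\pi\tau)$.
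Summing over $g$ and $h$, respectively, we get
\begin{equation}\label{eq:trace}
\chi(x+y)=\sum_\tau\phi_\tau(x),\qquad
\chi(x)=\sum_\tau\phi_\tau(x-\pi\tau).
\end{equation}
After applying a $\mathbb{Q}$-linear map $\K\to\mathbb{Q}$ which fixes $1$,
we may assume that the $\phi_\tau$ are rational step functions.

Now fix a flag $U$. For a coset $C$ of $U_r+\pi\Gamma$ in $V$ put
$H_C=\sum_{a\in C/U_r}H_{U,a}$. By~\eqref{eq:cov} this functional is
invariant under translations by $\pi\Gamma$. So~\eqref{eq:trace} gives
\[
H_{C+y}(\chi)=H_C(\chi)\qquad\text{for all }y\in B_\varepsilon .
\]
As $r<d$ and $\Gamma$ is countable, the cosets $C+y$ take infinitely many
values. Only finitely many cosets give a non-zero value on $\chi$. Hence
$H_C(\chi)=0$ for every $C$, and summation over $C$ gives $H_U(\chi)=0$.
\end{proof}

The theorem applies to every subfamily. So if $\Omega$ is not a balanced
polytope, then for every $\varepsilon>0$ and every choice of models the
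greatest length of an alias on $n(\Omega+B_\varepsilon)$ tends to infinity
with $n$.

Sparse shifts control the aliases only at bounded distance from the index
set. This is still enough for the functionals which belong to facets.

\begin{theorem}[Sparse shifts]\label{thm:shift}
Let $\Omega$ be convex. If a sharp family of shape $\Omega$ has sparse
shifts, then $\Omega$ is a polytope and $H_U(\chi)=0$ for all flags with
$r=d-1$. In particular, if $d=2$, then $\Omega$ is a balanced polygon.
\end{theorem}

\begin{proof}
Let $w$ bound the $w_n$, and let $\varrho$ be the covering radius of $L$.
Let $Z_n$ consist of the lattice points outside $gS_n$ at distance at most
$w+2\varrho+1$ from $ng\Omega$. We check that
Proposition~\ref{prop:finite} applies. Write $R=\sum_{\sigma\in E_0}\A z^\sigma$
with $E_0\subset L$ finite. By convexity, for large $n$ each
$\lambda\in g^{-1}Z_n$ is at bounded distance from a point $\mu\in L$ with
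$\mu+E_0\subset S_n$. Then $z^\lambda=\sum_\sigma a_\sigma z^{\mu+\sigma}$, where
the $a_\sigma\in\A$ come from a finite list. They are fixed polynomials in
the shifts, so the alias of $\lambda$ has bounded length.

Let $x\in g\partial\Omega$ have an outer unit normal $\nu$, and let
$\lambda_n$ be a lattice point nearest to $nx+(w+\varrho+1)\nu$. Then
$\lambda_n\in Z_n$ and $\pi\lambda=x$. By Proposition~\ref{prop:finite} and
Lemma~\ref{lem:poly}, $\Omega$ is a polytope.

Fix a unit vector $\nu$. Let $F_g^\pm$ be the facet of $g\Omega$ with outer
normal $\pm\nu$, or the empty set if there is none. We have to show that
the numbers $f^\pm=\sum_g\vol_{d-1}F^\pm_g$ are equal. This is clear if
$h\nu=-\nu$ for some $h\in G$. So assume that there is no such $h$. Then
every fixed space meets every $F_g^+$ in a null set. By symmetry it
suffices to rule out $f^+>f^-$.

Define the \emph{excess} of a term $z^\lambda e_h$ as the sequence
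$\langle\lambda_n,\nu\rangle-n\max_{h\overline\Omega}\langle\,\cdot\,,\nu\rangle$.
Excesses are totally ordered by comparison for almost all $n$. For
$x\in F^+_g$ and $\lambda$ as above, $z^\lambda e_g$ has excess greater than
$w$. If a rule $v$ fits at $\lambda$, all other terms of $z^\lambda v$ have
excess at most $w$. Differences of excesses are invariant under
translation. Thus for almost every $x\in F_g^+$ one of our finitely many
rules, say $v_{g,x}$, has these two properties:
\begin{enumerate}
\item[(a)] in every translate of $v_{g,x}$ the translate of $e_g$ has larger
excess than all other terms,
\item[(b)] in a translate of $v_{g,x}$ by a monomial of position $x$, every
term on sheet $h$ has its position in $h\Omega$ or in the relative interior
of $F_h^+$ or $F_h^-$.
\end{enumerate}
For (b) we have used $x\in D'(v_{g,x})$ and discarded the null set of $x$
for which a position lies on another face.

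Put $\Lambda_\nu=\pi^{-1}(\nu^\perp)$. For each non-empty $F^\pm_g$ choose
$\lambda_g^\pm\in\Lambda$ with position in $F_g^\pm$. Let $E$ consist of those
elements $\lambda_g^++\tau-\lambda_h^-$ which lie in $\Lambda_\nu$, where
$z^\tau e_h$ occurs in one of the rules with head $g$. If $f^+>f^-$, there
is a finite $K\subset\Lambda_\nu$ with $|K|f^+>|K+E|f^-$. For $y\in\nu^\perp$
choose $\hat y\in\Lambda_\nu$ of position $y$, and put
\begin{align*}
X^+(y)&=\{(g,\lambda)\mid\lambda\in\hat y+\lambda^+_g+K,\ \pi\lambda\in F_g^+\},\\
X^-(y)&=\{(h,\lambda)\mid\lambda\in\hat y+\lambda^-_h+K+E,\ \pi\lambda\in F_h^-\}.
\end{align*}
The integrals of their cardinalities over $\nu^\perp$ are $|K|f^+$ and
$|K+E|f^-$. So there is a $y$ with $|X^+(y)|>|X^-(y)|$ such that
$v_{g,\pi\lambda}$ is defined for all $(g,\lambda)\in X^+(y)$.

By (a) the vectors $z^\lambda v_{g,\pi\lambda}$, $(g,\lambda)\in X^+(y)$, are
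linearly independent over $\K$. Their terms on the facets $F_h^-$ are all
indexed by $X^-(y)$. Hence some non-zero linear combination has no such
term. By (b) it becomes interior after multiplication by a monomial of
position $-t\nu$ with small $t>0$. This contradicts
Proposition~\ref{prop:control}.
\end{proof}

\section{FFT for balanced polytopes}\label{sec:fft}

We now construct models on a balanced rational polytope $\Omega$. Let
$P=m\Omega$, where the positive integer $m$ is such that $P$ has a
triangulation with vertices in $L$ and $\kappa=\vol P/\det L$ is an integer.
All multiples of some integer have this property. We first show that $P$
is a multiple tile for the group $\widetilde G=G\ltimes L$. This is a case
of the criterion of Lev and Liu~\cite{LLb}, and we include the short proof.

\begin{lemma}\label{lem:tile}
For almost every $x\in V$ exactly $q\kappa$ elements
$\gamma\in\widetilde G$ satisfy $\gamma x\in P$.
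\end{lemma}

\begin{proof}
The number in question is $\sum_{\mu\in L}\chi_P(x+\mu)$, where
$\chi_P=\sum_g\one_{gP}$. Its mean is $q\kappa$. So it suffices to show that
$\int\chi_P\,e=0$ for $e(x)=\exp(2\pi\mathrm{i}\langle\xi,x\rangle)$ and every
$\xi\neq0$ in the dual lattice.

Let $F$ be a face of a lattice simplex $\sigma$, and let $\xi_F$ be the
projection of $\xi$ to its direction space. If $\xi_F=0$, then $e=1$ on
$F$. Otherwise the divergence theorem gives
\[
\int_Fe=\sum_{F'}\frac{\langle\xi_F,\nu_{F'}\rangle}{2\pi\mathrm{i}|\xi_F|^2}
\int_{F'}e,
\]
where $F'$ runs through the facets of $F$ and $\nu_{F'}$ is the outer unit
normal. Iterate this, starting from $\sigma$. The product of the factors
along a chain of faces depends only on $\xi$, on the parallel flag $U$,
and on the sign with which the chain enters $H_U$. Therefore
$\int_\sigma e=\sum_U\gamma_U(\xi)H_U(\one_\sigma)$, with coefficients
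independent of $\sigma$. By additivity the same formula holds for
$\chi_P$, and $H_U(\chi_P)=0$ for all $U$.
\end{proof}

Let $O\subset V$ be an orbit of $\widetilde G$ whose points have stabilizers
of order $s$. It consists of $q/s$ cosets of $L$. Applying
Lemma~\ref{lem:tile} to a generic point near $O$ gives
$s|O\cap P|\le q\kappa\le s|O\cap\overline P|$. So we can choose a set $Y_O$
with
\[
O\cap P\subset Y_O\subset O\cap\overline P,\qquad |Y_O|=\kappa q/s .
\]
Fix a bounded set $X$ of representatives of $V/L$. Our parameters are
numbers $c_{j,g}$ and points $t_j\in\operatorname{Hom}(L,\C^\times)$, for
$1\le j\le\kappa$ and $g\in G$. We write $t^\mu$ for the value of $t$ at
$\mu$. For $\rho\in X$ and $y\in V$ put
\begin{equation}\label{eq:block}
b_{j,\rho}(y)=\sum_{g\,:\,gy-\rho\in L}c_{j,g}\,t_j^{\,gy-\rho}.
\end{equation}
Let $\mathsf B_O$ be the square matrix of these numbers, with rows
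$(j,\rho)$, $\rho\in X\cap O$, and columns $y\in Y_O$.

The cosets in $O$ need not contain equally many points of $Y_O$. This is
why the matrix does not split into Vandermonde matrices. The parameters
$c_{j,g}$ serve to move rows from one coset to another.

\begin{proposition}\label{prop:det}
If $m$ is sufficiently large, then for every orbit $O$ the determinant of
$\mathsf B_O$ is a non-zero Laurent polynomial in the parameters.
\end{proposition}

\begin{proof}
Write $Y=Y_O$. The row $(j,\rho)$ is a sum over $g\in G$ of $c_{j,g}$ times a
row supported on the coset $g^{-1}\rho+L$. Expanding the determinant gives
one summand for each assignment of an element $g$ to every row. The
summand vanishes unless each coset $C\subset O$ receives exactly
$|Y\cap C|$ rows. We call such assignments admissible.

Order the pairs $(j,g)$ first by $j$ and then by some order of $G$ which
starts with $1$. Go through the pairs in this order. At $(j,g)$, assign $g$
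to every row $(j,\rho)$ which is still unassigned and whose coset
$g^{-1}\rho+L$ is not yet full. These rows go to distinct cosets, so no
conflict arises. Every row gets assigned, since $G$ is transitive on the
cosets and there are $|Y|$ rows. The result is thus admissible.

Consider any other admissible assignment, and the first pair $(j,g)$ at
which it differs from ours. It uses this pair for a proper subset of our
rows, so it has a smaller power of $c_{j,g}$. Hence our monomial in the
$c_{j,g}$ arises from our assignment alone. Up to sign its coefficient is
a product of one determinant for each coset $C$, and it remains to show
that each of these is non-zero.

Choose $y_0\in Y\cap C$, and let $W$ be the span of the monomials
$z^{y-y_0}$, $y\in Y\cap C$. Up to non-zero row factors, the determinant
for $C$ is that of the evaluation of $W$ at the points $g^{-1}t_j$, where
$(g^{-1}t)^\mu=t^{g\mu}$. Here $(j,g)$ runs through the pairs whose rows went
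to $C$. No pair occurs twice.

Let $\kappa_0$ be the least number of points of $Y$ in a coset of $O$. For
$j\le\kappa_0$ all rows $(j,\rho)$ were assigned $g=1$. So the evaluation
points are $t_1,\dots,t_{\kappa_0}$, together with some points of the orbits
$Gt_j$, $j>\kappa_0$. Uniformly in $O$ and $C$ we have
$|Y\cap C|=\kappa+O(m^{d-1})$, and hence $\kappa-\kappa_0=O(m^{d-1})$.

We may choose $y_0$ so that $W$ contains all $z^\mu$ with $|\mu|\le2\theta m$,
where $\theta>0$ depends only on $\Omega$. The $G$-invariant Laurent
polynomials with exponents of length at most $\theta m$ form a space of
dimension of order $m^d$. For large $m$ this exceeds $\kappa-\kappa_0$, so
these invariants take arbitrary values at generic points $t_j$,
$j>\kappa_0$. Fix $\mu_0\in L$ with trivial stabilizer. Then $z^{\mu_0}$
separates the points of each generic orbit $Gt_j$. For large $m$ the
products of the invariants with $z^{i\mu_0}$, $0\le i<q$, lie in $W$, and
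they span all functions on the union of these orbits. Thus the
evaluations with $j>\kappa_0$ are linearly independent on $W$. Point
evaluations span the dual of $W$, so we can choose
$t_1,\dots,t_{\kappa_0}$ one after the other to complete them to a basis.
\end{proof}

\begin{theorem}[FFT on balanced polytopes]\label{thm:fft}
Let $\Omega$ be a balanced rational polytope. There are positive integers
$m$ and $\kappa$ such that, for every $n\ge1$, some set $S$ with
\[
L\cap nm\Omega\subset S\subset L\cap nm\overline\Omega,\qquad
N=|S|=\kappa n^d,
\]
carries a signal model with the following properties.
\begin{enumerate}
\item[i.)] The alias of every $\lambda\in L$ has length at most $q\kappa$.
\item[ii.)] The model has a Fourier transform, that is, an isomorphism onto
a direct sum of one-dimensional modules, whose matrix is
\begin{equation}\label{eq:fact}
\Big(\bigoplus_{j=1}^\kappa\mathsf{DFT}_{L/nL}\cdot D_j\Big)\,\mathsf B .
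\end{equation}
The $D_j$ are unitary diagonal matrices. Up to permutations of rows and
columns, $\mathsf B$ is block diagonal with blocks of size at most $q\kappa$.
\item[iii.)] The transform and its inverse cost $O(N\log N)$ operations, and
the condition number is bounded independently of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $m$ as in Proposition~\ref{prop:det}. The sizes of the matrices
$\mathsf B_O$ and the exponents $gy-\rho$ in their entries are bounded
independently of $O$. So only finitely many different matrices of Laurent
polynomials occur. Fix parameters for which all of them are invertible.
We can take the $t_j$ in the compact torus, since it is Zariski dense.

Let $S$ be the union of the sets $nY_O$ over all orbits
$O\subset\frac1nL$. It has $\kappa$ points per coset of $L$ in $\frac1nL$ on
average, so $|S|=\kappa n^d$. For each $j$ there are $n^d$ points $\zeta$
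with $\zeta^{n\mu}=t_j^\mu$ for all $\mu\in L$. Define
$\mathcal F\colon R\to\C^N$ by
\[
(\mathcal Ff)_{j,\zeta}=\sum_{g\in G}c_{j,g}\,g(f)(\zeta).
\]
For $a\in\A$ one has
$(\mathcal F(af))_{j,\zeta}=a(\zeta)(\mathcal Ff)_{j,\zeta}$. Hence the kernel
$\mathsf N$ of $\mathcal F$ is an $\A$-submodule. Sorting the points
$g\lambda/n$ by their cosets gives
\begin{equation}\label{eq:split}
(\mathcal Fz^\lambda)_{j,\zeta}
=\sum_{\rho\in X\cap\frac1nL}\zeta^{n\rho}\,b_{j,\rho}(\lambda/n).
\end{equation}
For fixed $j$ the points $\zeta$ form a coset of the character group of
$L/nL$. So the matrix $(\zeta^{n\rho})$ is the DFT matrix of this group times
a unitary diagonal matrix. The number $b_{j,\rho}(\lambda/n)$ vanishes unless
$\rho$ lies in the orbit of $\lambda/n$. Thus the restriction of $\mathcal F$
to $\C[S]$ has the form~\eqref{eq:fact} with
$\mathsf B=\bigoplus_O\mathsf B_O$. It is invertible. This shows that
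$R=\mathsf N\oplus\C[S]$ and proves ii.).

If $\lambda/n\in O$, then by~\eqref{eq:split} the alias of $\lambda$ is
obtained by applying $\mathsf B_O^{-1}$ to the vector
$(b_{j,\rho}(\lambda/n))$. It is supported in $nY_O$, which proves i.).
Finally the first factor of~\eqref{eq:fact} is $n^{d/2}$ times a unitary
matrix and is applied or inverted by $\kappa$ ordinary FFTs. The blocks of
$\mathsf B$ come from a fixed finite list of invertible matrices. This
proves iii.).
\end{proof}

Combining the three theorems we obtain the classification.

\begin{corollary}\label{cor:class}
A rational polytope is the shape of a family with sparse aliasing if and
only if it is balanced. A rational convex polygon is the shape of a sharp
family with sparse shifts if and only if it is balanced.
\end{corollary}

\begin{example}[The plane]
Let $d=2$. A polygon is balanced if, among the edges of all $g\Omega$, those
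with outer normal $\nu$ have the same total length as those with outer
normal $-\nu$, for every $\nu$. This is automatic if $-1\in G$. So on the
weight lattices of $C_2$ and $G_2$ every rational polygon, convex or not,
carries models with a fast and well conditioned transform. In contrast, no
sharp family with sparse shifts has the shape of a disc, for any lattice
and any group.

The Weyl group of $A_2$ does not contain $-1$, and here the orientation
matters. The rhombus used in~\cite{Se} is balanced, and so is every
triangle with sides parallel to the mirrors. Now take the equilateral
triangle whose vertices form the orbit of a fundamental weight. It is
invariant under $G$ and has no parallel edges, so it is not balanced. No
sharp family of this shape has sparse shifts.
\end{example}

\begin{example}[Dehn's obstruction]
Let $d=3$. If $\Omega$ is balanced, then $q$ congruent copies of $\Omega$ are
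scissors congruent to a cube. The Dehn invariant takes values in a real
vector space, so that of $\Omega$ vanishes. The regular tetrahedron has a
non-zero Dehn invariant~\cite{De}. It is therefore not the shape of a
family with sparse aliasing, for any lattice and any group. This includes
the tetrahedra spanned by nearest neighbours in the FCC lattice.
\end{example}

\begin{example}[Total and Euclidean degree]
Let $L=\mathbb{Z}^d$, and let $G$ be the group of sign changes. Then
$\A=\C[x_1,\dots,x_d]$ with $x_i=(z_i+z_i^{-1})/2$, and the $T_\lambda$ are
the products of univariate Chebyshev polynomials. By
Example~\ref{ex:cheb}, any set of complex nodes which is unisolvent for
total degree less than $n$ defines a model. Its shape is the simplex
$\Omega=\{y\mid y_i>0,\ \sum y_i<1\}$, and $\chi$ is the indicator function of
the cross-polytope.

For $d=2$ this simplex is balanced, and the Padua points~\cite{BDVX} have
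aliases of length one. For $d\ge3$ take the flag with
$U_{d-1}=(1,\dots,1)^\perp$ and $U_{d-2}=U_{d-1}\cap\{y_1=0\}$. Two opposite
facets of the cross-polytope are parallel to $U_{d-1}$. Each is a simplex
with exactly one facet parallel to $U_{d-2}$. The map $y\mapsto-y$ reverses
both jumps, so the two contributions are equal and $H_U(\chi)\ne0$.

Theorem~\ref{thm:alias} now gives the following. For $d\ge3$ and
$\varepsilon>0$ there is a sequence $k_n\to\infty$ such that, for every
unisolvent set of nodes, some $T_\lambda$ of total degree at most
$(1+\varepsilon)n$ has an interpolant with at least $k_n$ non-zero Chebyshev
coefficients. In this sense the Padua points have no analogue in three or
more variables.

For Euclidean degree the shape is the part of the ball in the positive
orthant. Theorem~\ref{thm:shift} shows, for all $d\ge2$ and all unisolvent
nodes, that even the matrices of multiplication by $x_1,\dots,x_d$ in the
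Chebyshev basis cannot all have a bounded number of non-zero entries per
column.
\end{example}

\begin{remark}
In the generality of Theorem~\ref{thm:alias} no rate of growth can be
given. The cells of $\frac1jL$ which meet $\Omega$ form a balanced rational
polytope, which differs from $\Omega$ only within distance $O(1/j)$ of
$\partial\Omega$. Apply Theorem~\ref{thm:fft} to these polytopes, and let
$j$ grow slowly with $n$. This gives families of any shape $\Omega$ whose
alias lengths tend to infinity as slowly as we please.
\end{remark}

\begin{remark}
Our lower bounds concern the longest alias and the densest column. They
do not bound the average length of the aliases, nor the cost of algorithms
which factor a dense basis change further. We have not decided whether
Theorem~\ref{thm:fft} has a counterpart for irrational balanced polytopes,
nor whether sparse shifts alone force a convex polytope to be balanced
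when $d\ge3$.
\end{remark}

\end{document}
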